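\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\title{Sparsifying bounded-degree Boolean maps, with applications to Boolean rank and moral graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Moralization and Boolean matrix multiplication turn about $n^2$ bits into about $n^2$ bits by way of about $n^3$ products. This paper shows that only $O(n^2)$ products at a time are needed to invert them. Consider any map with $N$ inputs and $m$ outputs, each output being a DNF of bounded width and arbitrary length. For every fixed $\epsilon>0$, its domain can be split into $2^{\epsilon(N+m)}$ explicit parts, each described by $O(N+m)$ tests of bounded size, on which every output reads a bounded number of inputs. Hence, if the exponential time hypothesis (ETH) fails, the Boolean rank of an $n\times n$ matrix, the nearest matrix of rank at most $r$ and the nearest moral graph to an $n$-node graph can be computed in time $2^{o(n^2)}$. A converse reduction shows that, if ETH holds, Boolean rank has no $2^{o(n^2/\log n)}$ algorithm. Without any assumption, Boolean rank has a $2^{O(n^{2-\rho})}$ algorithm for some $\rho>0$ if and only if 3-SAT of size $L$ has a $2^{O(L^{1-\rho'})}$ algorithm for some $\rho'>0$. The bounds for Boolean rank also hold for covering the edges of a graph by $r\le n$ cliques.
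\end{abstract}

\section{Introduction}
The junction tree method of \citet{lauritzen1988} compiles a Bayesian network by moralizing its directed acyclic graph (DAG) and triangulating the result. \citet{li2019a} pointed out that the classical hardness proofs for triangulation use graphs that no DAG produces, and modified them to use moral graphs. Their observation draws attention to how little is understood about undoing the first step. Deciding whether it can be undone is NP-complete \citep{verma1993}. \citet{li2019b} asked for methods that repair a graph which is not moral and recover a DAG from one that is.

Moralization is essentially a Boolean matrix product \citep{wienobst2025}, so these tasks belong to a family of older problems:
\begin{itemize}
    \item Boolean rank: writing an $n\times n$ matrix as the Boolean product of an $n\times r$ and an $r\times n$ matrix;
    \item edge clique cover: writing an $n$-node graph as a union of $r$ cliques;
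    \item moral approximation: finding a DAG whose moral graph is close to a given graph and cheap to triangulate.
\end{itemize}
The first two were proved NP-complete by \citet{orlin1977}, and \citet{parnas2026} surveys later work on the first. For $r\le n$, exhaustive search solves all three in time $2^{O(n^2)}$. No bound of smaller order in the exponent seems to be known. The known lower bounds are far below it. Under the exponential time hypothesis (ETH), \citet{cygan2016} and \citet{chandran2016} proved doubly exponential bounds in $r$ for edge clique cover and Boolean rank. Their instances have at least as many nodes as the formula has variables, so in terms of $n$ they exclude at most time $2^{o(n)}$. \citet{kowalik2018} reached a quadratic exponent for list edge colouring, where the lists provide extra room to store the formula.

Nor is it clear that faster satisfiability algorithms would help. A direct encoding of a matrix product has about $n^3$ gates, and naming one witness per entry already takes $n^2\log n$ bits. The sparsification lemma of \citet{ipz2001}, and its counting version \citep{dell2014}, deal with the entries that must be $0$, since these give short clauses. Width reduction \citep{schuler2005,calabro2006} deals with linearly many long clauses. An entry that must be $1$ is a long disjunction of \emph{products}, to which neither applies. The question is timely: \citet{chen2026} report that two preprints of October 2026 claim subexponential algorithms for counting the solutions of bounded-width CNFs, which would refute ETH. Those claims are neither checked nor assumed here.

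This paper gives reductions in both directions. The first is a sparsification theorem for every map whose outputs are DNFs of bounded width (Theorem \ref{thm:sparse}). It shows that inverting such a map takes time subexponential in its number of inputs and outputs if ETH fails (Theorem \ref{thm:inversion}). In that case the three problems take time $2^{o(n^2)}$, with $r\le n$ for clique covers and binary variables for the cost of a triangulation. The second reduction packs a formula of size $L$ into a Boolean rank instance with $nr=O(L\log L)$. It shows that, for Boolean rank and edge clique cover with $r\le n^\gamma$ and any fixed $0<\gamma\le1$, the exponent of exhaustive search can be lowered by a power of $n$ only if the same is possible for 3-SAT (Theorem \ref{thm:rank}). Section \ref{sec:pre} fixes the terminology. Section \ref{sec:main} presents the constructions and their proofs.

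\section{Preliminary}
\label{sec:pre}
Graphs are simple and need not be connected. Logarithms have base $2$, algorithms are deterministic, and circuits have fan-in at most two. The sum of $t$ bits can be computed and compared with a given number by a circuit with $O(t)$ gates.

\begin{definition}
A \textbf{term} is a conjunction of literals, the empty term being true. A \textbf{$d$-DNF} is a disjunction of distinct terms with at most $d$ literals each. A map $f:\{0,1\}^N\to\{0,1\}^m$ has \textbf{degree $d$} if each output $f_i$ is given as a $d$-DNF.
\end{definition}
The degree $d\ge1$ is always a constant, so the description of $f$ has length polynomial in $N+m$.

\begin{definition}
A \textbf{rectangle} of a matrix is a product $I\times J$ of a set of rows and a set of columns. The \textbf{Boolean rank} of a $0/1$ matrix is the least number of rectangles that cover all its ones and none of its zeros.
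\end{definition}

\begin{definition}
Two nodes are adjacent in the \textbf{moral graph} of a DAG if one is a parent of the other or they have a common child. A graph is \textbf{moral} if it arises in this way.
\end{definition}

\begin{example}
The matrices of Boolean rank at most $r$ are the values of the map
\begin{equation}
\label{eq:product}
y_{ij}=\bigvee_{t=1}^r (x_{it}\wedge x'_{tj}).
\end{equation}
The graphs whose edges can be covered by at most $r$ cliques are the values of
\begin{equation}
\label{eq:cover}
y_{uv}=\bigvee_{t=1}^r (x_{ut}\wedge x_{vt}),\qquad u\ne v.
\end{equation}
If $x_{uv}$ indicates an arc from $u$ to $v$ in a DAG, its moral graph is
\begin{equation}
\label{eq:moral}
y_{uv}=x_{uv}\vee x_{vu}\vee\bigvee_{w\ne u,v}(x_{uw}\wedge x_{vw}).
\end{equation}
These maps have degree $2$. For $r\le n$ they have $O(n^2)$ inputs and outputs.
\end{example}

\begin{definition}
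An ordering of the nodes of a graph is a \textbf{perfect elimination ordering} (PEO) if the later neighbours of each node form a clique. A \textbf{triangulation} of $G$ is a supergraph on the same nodes that has a PEO. Its \textbf{fill-in} is the number of added edges, and its \textbf{width} is its largest clique size minus one. For binary variables, its number of \textbf{total states} is the sum of $2^{|K|}$ over its maximal cliques $K$.
\end{definition}

\begin{definition}
The \textbf{partition completion} of a bipartite graph is obtained by turning each of its two sides into a clique.
\end{definition}

The \textit{size} $L$ of a 3-CNF is its number of variables plus its number of literal occurrences. A problem is said to take time $2^{o(g)}$ if, for every $\epsilon>0$, some algorithm solves it in time $O(2^{\epsilon g})$. ETH states that 3-SAT cannot be solved in time $2^{o(L)}$. By \citet{ipz2001}, this is equivalent to the usual statement in terms of variables. Say that 3-SAT has a \textit{power saving} if it can be solved in time $2^{O(L^{1-\rho})}$ for some $\rho>0$. The absence of a power saving follows from ETH, but is not known to imply it.

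\section{Inverting Boolean maps of bounded degree}
\label{sec:main}
The problems studied in this section are as follows. The other three will be reduced to the first.

\medskip\noindent
\textbf{INVERSION}\\
INSTANCE: Map $f$ of degree $d$ with $N$ inputs and $m$ outputs, circuit $C$ with $N+m$ inputs and $g$ gates. Write $M=N+m+g$.\\
QUESTION: Is there an $x\in\{0,1\}^N$ such that $C(x,f(x))=1$?

\medskip\noindent
\textbf{MORAL APPROXIMATION}\\
INSTANCE: Graph $G=(V,E)$ with $n$ nodes, integers $\kappa,\lambda,\omega,\delta$.\\
QUESTION: Is there a DAG on $V$ whose moral graph differs from $G$ in at most $\kappa$ pairs and has a triangulation with fill-in at most $\lambda$, width at most $\omega$ and, for binary variables, at most $\delta$ total states?

\medskip\noindent
\textbf{BOOLEAN RANK}\\
INSTANCE: Matrix $Y\in\{0,1\}^{n\times n}$, integer $r\le n$.\\
QUESTION: Is the Boolean rank of $Y$ at most $r$?

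\medskip\noindent
\textbf{EDGE CLIQUE COVER}\\
INSTANCE: Graph $G$ with $n$ nodes, integer $r\le n$.\\
QUESTION: Can the edges of $G$ be covered by at most $r$ cliques?

\medskip
The parameter $M$ does not count the terms of $f$, of which there can be about $mN^d$. The condition $r\le n$ loses nothing for Boolean rank, but it is a restriction for clique covers.

\subsection{Sparsification}
The aim is a decision tree that asks short questions about $x$ until each output of $f$ has become short. The branching order and the counting in Lemma \ref{lm:count} follow \citet{ipz2001}. What is new is that the outputs take part in the branching as labels, and that the question asked depends on where the label lies. This preserves the exact value of every output, whether it is $0$ or $1$.

Let $U$ consist of the $2N$ literals and of $m$ \textit{labels} $1,\dots,m$, and put $u=|U|$. A \textit{rule} is a non-empty subset of $U$ with at most $d$ literals and at most one label. It is \textit{true} at $x$ if all its literals are.

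\begin{definition}
A family $F$ of rules \textbf{represents} $f$ at $x$ if
\begin{enumerate}[label=(\roman*)]
    \item every unlabelled rule of $F$ is false at $x$, and
    \item for each $i$, $f_i(x)=1$ if and only if some rule of $F$ with label $i$ is true at $x$.
\end{enumerate}
\end{definition}

To \textit{reduce} a family is to keep only its inclusion-minimal rules. For an integer $k\ge2$, define
\[
\beta_0=\theta_0=1,\qquad \beta_j=3\theta_{j-1}\beta_{j-1},\qquad \theta_j=k\beta_j\qquad(1\le j\le d).
\]
Since $d$ is constant, all these numbers are $k^{O(1)}$.

\begin{definition}
A \textbf{flower} in $F$ consists of a non-empty set $H$, its \textbf{heart}, and exactly $\theta_j$ distinct rules of $F$ that contain $H$ and have size $|H|+j$, where $1\le j\le d$. Deleting $H$ from these rules gives its \textbf{petals}, which need not be disjoint.
\end{definition}

Every node of the tree carries a reduced family $F$. The tree is built by the following steps.
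\begin{enumerate}[label=S\arabic*.]
    \item At the root, form the rule $T\cup\{i\}$ for each term $T$ of each $f_i$, and reduce.
    \item If $F$ has no flower, the node is a leaf. Otherwise choose a flower with the smallest rule size and, subject to that, the smallest petal size.
    \item Create a \textit{heart child} by adding the heart $H$ to $F$, and a \textit{petal child} by adding all the petals to $F$. Reduce both families.
    \item If $H$ has a label, send $x$ to the heart child exactly when some petal is true at $x$. If $H$ has no label, send $x$ to the heart child exactly when $H$ is false at $x$. All other inputs go to the petal child.
\end{enumerate}

\begin{lemma}
\label{lm:represent}
The family at a node represents $f$ at every input that reaches the node.
\end{lemma}
\begin{proof}
The unreduced family in S1 represents $f$ everywhere. Reduction preserves representation. Indeed, suppose that a deleted rule with label $i$ is true at $x$. It contains a minimal rule, which is also true. By (i) that rule has a label, and the label must be $i$.

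It remains to check the rules added in S3. Suppose first that $H$ has label $i$, so that the petals are unlabelled. At the petal child they are all false, as (i) requires. At the heart child some petal $P$ is true. If $H$ is true as well, then so is the old rule $H\cup P$, and hence $f_i(x)=1$. Adding $H$ therefore preserves (ii).

Suppose next that $H$ has no label. At the heart child it is false, as (i) requires. At the petal child it is true, so each petal $P$ has the same truth value and the same label, if any, as the old rule $H\cup P$. Adding $P$ preserves both conditions.
\end{proof}

The next lemma shows that paths are short and rarely turn to a petal child.

\begin{lemma}
\label{lm:count}
Every path from the root has at most $\beta_d u$ steps. At most $du/k$ of them lead to a petal child.
\end{lemma}
\begin{proof}
Fix a finite path from the root. Hearts and petals are non-empty proper subsets of rules of a reduced family. So they are not yet in the family, they have size between $1$ and $d$, and they survive the reduction in the step that adds them. Let $a_j$ be the number of rules of size $j$ added along the path, not counting those at the root.

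The first claim is that, just after a step that adds rules of size $j$, each $e\in U$ lies in at most $2\theta_{j-1}$ rules of size $j$. This is clear for $j=1$, so let $j\ge2$. The chosen flower has rule size greater than $j$, so by S2 there was no flower of rule size $j$. In particular, fewer than $\theta_{j-1}$ old rules of size $j$ contain $e$, since otherwise $\{e\}$ would be the heart of such a flower. A heart step adds only one rule. In a petal step, fewer than $\theta_{j-1}$ petals contain $e$. Otherwise $\theta_{j-1}$ of the chosen rules would form a flower with heart $H\cup\{e\}$, the same rule size and smaller petals, contrary to S2. This proves the claim. Other steps create no rule of size $j$, so the bound holds at all times after the first addition of size $j$.

Consequently, at most $2\theta_{j-1}u$ added rules of size $j$ remain at the end of the path. Every other one was deleted when a smaller rule was added. That smaller rule is non-empty, so it caused at most $2\theta_{j-1}$ such deletions. Therefore
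\[
a_j\le2\theta_{j-1}(u+a_1+\dots+a_{j-1}).
\]
By induction,
\[
u+a_1+\dots+a_j\le(1+2\theta_{j-1})\beta_{j-1}u\le\beta_ju .
\]
Each step adds a rule, so there are at most $\beta_du$ steps. A petal step with petal size $j$ adds $\theta_j$ rules of size $j$, so there are at most $a_j/\theta_j\le u/k$ such steps. Summing over $j$ completes the proof.
\end{proof}

\begin{theorem}
\label{thm:sparse}
For every $d$ there is a constant $c\ge1$ with the following property. Let $f$ be a map of degree $d$ with $N$ inputs and $m$ outputs, let $M\ge N+m$, and let $2\le k\le M$. In time $2^{cM(\log k)/k}M^{O(1)}$ one can construct a decision tree such that
\begin{enumerate}
    \item it has at most $2^{cM(\log k)/k}$ leaves and depth at most $k^cM$;
    \item each test is a $d$-DNF with at most $k^c$ terms;
    \item each leaf carries $d$-DNFs $g_1,\dots,g_m$, with at most $k^c$ terms each, such that $f_i(x)=g_i(x)$ for all $i$ and all $x$ that reach the leaf.
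\end{enumerate}
\end{theorem}
\begin{proof}
Use S1--S4. A leaf is determined by the positions of the petal steps on its path. By Lemma \ref{lm:count} and $u\le2M$, the number of leaves is at most
\[
\sum_{t\le du/k}\binom{\beta_du}{t}\le\Bigl(\frac{\mathrm{e}k\beta_d}{d}\Bigr)^{du/k}=2^{O(M(\log k)/k)}.
\]
The same lemma bounds the depth. A test in S4 is a single term or a disjunction of at most $\theta_d$ terms.

At a leaf, let $g_i$ be the disjunction of the terms of the rules with label $i$. It agrees with $f_i$ by Lemma \ref{lm:represent}. Since $\{i\}$ is not the heart of a flower, $g_i$ has at most $1+\theta_1+\dots+\theta_d$ terms. Finally, there are only $M^{O(1)}$ possible rules and hearts, so each node is processed in polynomial time.
\end{proof}

Taking $k$ to be a large constant gives the statement in the abstract. For instance, the pairs of $n\times n$ Boolean matrices fall into $2^{\epsilon n^2}$ locally described classes, on each of which every entry of the product depends on a bounded number of entries of the factors.

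The dependence on $m$ cannot be dropped, because CNFs with superlinearly many long clauses cannot in general be sparsified \citep{santhanam2012}. It also matters that the terms are combined by disjunction.

\begin{example}
The theorem fails for parities, even of single variables. Let $f(x)=Ax$ over $\mathbb F_2$, where $A$ is a random $(N/2)\times N$ matrix. For a large constant $k$, a tree as in Theorem \ref{thm:sparse} would have at most $2^{N/4}$ leaves. One leaf would then receive at least $2^{N/4}$ points of the kernel, and this set of points would be recognized by a circuit with $O(N)$ gates. There are $2^{O(N\log N)}$ such circuits. A fixed set of at least $2^{N/4}$ points has rank at least $N/4$, so it lies in the kernel with probability at most $2^{-N^2/8}$. Hence for large $N$ most matrices have no such tree.
\end{example}

\begin{theorem}
\label{thm:inversion}
For every fixed $d$, the following hold.
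\begin{enumerate}
    \item INVERSION can be solved in time $2^{o(M)}$ if and only if ETH fails.
    \item Its solutions can be counted in time $2^{o(M)}$ if and only if those of a 3-CNF can be counted in time $2^{o(L)}$.
    \item It can be solved in time $2^{O(M^{1-\rho})}$ for some $\rho>0$ if and only if 3-SAT has a power saving.
\end{enumerate}
\end{theorem}
\begin{proof}
A 3-CNF is an instance with $m=0$ and $M=O(L)$, which gives the three forward implications.

Conversely, apply Theorem \ref{thm:sparse}. For each leaf, build a circuit that checks the answers on the path to the leaf, evaluates $g_1,\dots,g_m$ and applies $C$. It has $O(k^{2c}M)$ gates and accepts exactly the solutions that reach the leaf. Introducing one variable per gate turns it into a 3-CNF of size $L=O(k^{2c}M)$ with the same number of solutions. Every input reaches exactly one leaf, so these numbers add up to the number of solutions of the instance.

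For the first two parts, fix $\epsilon>0$ and choose a constant $k$ with $c(\log k)/k<\epsilon/3$. Then $L=O(M)$, so by assumption each formula can be handled in time $O(2^{\epsilon M/3})$. The total time is $O(2^{\epsilon M})$.

For the third part, suppose that 3-SAT takes time $2^{O(L^{1-\rho})}$ with $0<\rho<1$, and choose $k=\lceil M^{\rho/(4c)}\rceil$. Then $L=O(M^{1+\rho/2})$, so $L^{1-\rho}=O(M^{1-\rho/2})$. The logarithm of the number of leaves is $O(M^{1-\rho/(4c)}\log M)$. The total time is $2^{O(M^{1-\rho/(5c)})}$.
\end{proof}

A solution can be found within the same bounds by fixing the inputs one at a time in $C$. \citet{ipz2001} proved that 3-SAT is complete, in this sense, for problems with a universal first-order definition. Theorem \ref{thm:inversion} admits existential quantifiers too, as in the class MAX NP of \citet{papadimitriou1991}.

\begin{corollary}
Fix $a\ge1$ and an existential first-order formula $\varphi(v_1,\dots,v_a)$ over given relations and unknown relations, the latter of arity at most $a$. If ETH fails, then on a universe of size $n$ the unknown relations can be chosen to maximize the number of tuples satisfying $\varphi$ in time $2^{o(n^a)}$.
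\end{corollary}
\begin{proof}
Take the $O(n^a)$ entries of the unknown relations as inputs and the $n^a$ values of $\varphi$ as outputs. Once the given relations are substituted, each output is a DNF whose width is at most the number of atoms in $\varphi$. Let $C$ compare the sum of the outputs with a threshold, and try every threshold.
\end{proof}

\subsection{Moral graphs}
Acyclicity and the cost of a triangulation are not part of the map (\ref{eq:moral}). Both can be controlled by guessing $O(n\log n)$ bits.

The \textit{level} of a node in a DAG is the length of a longest directed path ending there. Let $h:V\to\{0,\dots,n-1\}$. A directed graph is a DAG with levels $h$ if and only if every arc increases $h$ and every node $v$ with $h(v)>0$ has a parent $w$ with $h(w)=h(v)-1$. For fixed $h$, this takes $O(n^2)$ gates to check.

For a graph with a PEO $\alpha$, let $K_v$ consist of $v$ and its later neighbours. Put $e(v)=|K_v|-1$, and let $p(v)$ be the first later neighbour of $v$, if there is one. The following fact is standard.

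\begin{lemma}
\label{lm:peo}
The functions $e$ and $p$ determine the width and the total states, in polynomial time.
\end{lemma}
\begin{proof}
Each maximal clique is $K_v$ for exactly one $v$, namely its first node. It suffices to show that $K_v$ is not maximal if and only if some $w$ has $p(w)=v$ and $e(w)=e(v)+1$.

If $p(w)=v$, then $K_w\setminus\{w\}\subseteq K_v$. Equality holds exactly when $e(w)=e(v)+1$, and then $K_v$ is not maximal. Conversely, if $K_v$ is not maximal, let $w$ be the last node outside $K_v$ that is adjacent to all of it. This node precedes $v$. If $p(w)\ne v$, then $p(w)$ is a later node with the same property. So $p(w)=v$ and $K_w\setminus\{w\}=K_v$.
\end{proof}

\begin{theorem}
\label{thm:moral}
If ETH fails, MORAL APPROXIMATION can be solved in time $2^{o(n^2)}$. In particular, a nearest moral graph and a DAG that produces it can then be found in that time. If the solutions of a 3-CNF can be counted in time $2^{o(L)}$, then the DAGs with a given moral graph can be counted in time $2^{o(n^2)}$.
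\end{theorem}
\begin{proof}
Enumerate the $2^{O(n\log n)}$ choices of $h,\alpha,e,p$. Keep those for which the rule of Lemma \ref{lm:peo} gives width at most $\omega$ and at most $\delta$ total states. For each choice, take inputs $x_{uv}$ for the arcs of the DAG and $z_{uv}$ for the edges of a graph $Z$. Take the outputs (\ref{eq:moral}) and one further output
\[
\bigvee (z_{wu}\wedge z_{wv}\wedge\neg z_{uv}),
\]
where $u\ne v$ and $w$ precedes both in $\alpha$. This output is $0$ exactly when $\alpha$ is a PEO of $Z$. The map has degree $3$. Let $C$ check that
\begin{itemize}
    \item $x$ is a DAG with levels $h$, and $y$ differs from $G$ in at most $\kappa$ pairs;
    \item $Z$ contains the graph $y$ and at most $\lambda$ other edges;
    \item the further output is $0$, and $e$ and $p$ are correct for $Z$.
\end{itemize}
This takes $O(n^2)$ gates. The answer is \textit{Yes} if and only if one of these instances of INVERSION has a solution, so Theorem \ref{thm:inversion} applies with $M=O(n^2)$.

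For a nearest moral graph, make the three budgets vacuous and try every $\kappa$. For counting, drop $Z,\alpha,e,p$, require $y=G$ and sum over $h$. Each DAG is counted once, since it has only one level function.
\end{proof}

\subsection{Boolean rank and edge clique cover}
Theorem \ref{thm:inversion} bounds these two problems from above. A lower bound of nearly the same order requires each row and each rectangle to serve many parts of a formula at once. The formula is first given a regular layout, so that this sharing causes no interference. Laying out a formula on a shift network is an idea of \citet{polishchuk1994}, and the routing argument is that of \citet{benes1964}.

A \textit{shift} of a bit string deletes a bit at one end and appends an arbitrary bit at the other. This is a symmetric relation. Strings are also read as binary numbers.

\begin{lemma}
\label{lm:route}
For every permutation $\mu$ of $\{0,1\}^D$, one can find in time $2^{O(D)}$ permutations $\mu_0=\mathrm{id},\mu_1,\dots,\mu_{2D}=\mu$ such that $\mu_{s+1}(w)$ is a shift of $\mu_s(w)$ for all $s$ and $w$.
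\end{lemma}
\begin{proof}
For $j=1,\dots,D$, construct $\mu_j$ and $\mu_{2D-j}$ together. Match $w$ with $w'$ if their images under $\mu_{j-1}$ differ only in the first bit. Form a second perfect matching in the same way from $\mu_{2D-j+1}$. The union of two matchings has a proper colouring $z_j$ with colours $0$ and $1$. Obtain $\mu_j(w)$ from $\mu_{j-1}(w)$, and $\mu_{2D-j}(w)$ from $\mu_{2D-j+1}(w)$, by deleting the first bit and appending $z_j(w)$. Both maps are injective, because matched strings have different colours. At $j=D$, both equal $z_1(w)\cdots z_D(w)$, so the two halves agree.
\end{proof}

An \textit{address} is a pair $(s,w)$ of bit strings of fixed lengths. Two addresses $(s,w)$ and $(s',w')$ are \textit{close} if $|s-s'|\le1$ and either $|w-w'|\le1$ or $w'$ is a shift of $w$. A clause is \textit{positive} if none of its variables is negated, and \textit{negative} if all are.

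\begin{lemma}
\label{lm:layout}
A 3-CNF $\phi$ of size $L\ge2$ can be transformed in polynomial time into an equisatisfiable 3-CNF $\psi$ whose clauses are all positive or negative, and whose variables and clauses have addresses such that
\begin{enumerate}
    \item addresses have $\ell$ bits in total, where $L\log L\le2^\ell=O(L\log L)$;
    \item each address holds at most two variables;
    \item the address of each clause is close to the addresses of its variables.
\end{enumerate}
\end{lemma}
\begin{proof}
Assume that $\phi$ has no empty clause, and put $D=\lceil\log L\rceil$. Number the literal occurrences by $D$-bit strings in two ways. In the first, the occurrences in each clause are consecutive. In the second, the occurrences of each variable are consecutive. Extend the passage from the first numbering to the second to a permutation $\mu$, and apply Lemma \ref{lm:route}.

For the occurrence with first number $w$ and each $0\le s\le2D$, create a variable $v_{w,s}$ at address $(s,\mu_s(w))$. Here $s$ is written with $\lceil\log(2D+1)\rceil$ bits. These addresses are distinct. Impose
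\begin{itemize}
    \item the clauses of $\phi$, written in the variables $v_{w,0}$;
    \item the equalities $v_{w,s}=v_{w,s+1}$;
    \item the equalities $v_{w,2D}=v_{w',2D}$ for occurrences of the same variable with $\mu(w')=\mu(w)+1$.
\end{itemize}
Write each equality as two clauses. The result is equisatisfiable with $\phi$. Give each clause the address of one of its variables, the middle one if it has three. It is then close to all of them.

Finally, give each variable $v$ a twin $\bar v$ at the same address. Replace each literal $\neg v$ by $\bar v$, and add the clause $\neg v\vee\neg\bar v$ at that address. A solution of the old formula extends by setting $\bar v=\neg v$. A solution of the new one satisfies the old one, since $\bar v$ implies $\neg v$.
\end{proof}

Let $b$ be a power of two with $\log L\le b\le\sqrt{L\log L}$. Write each address as a single string, and cut it into a \textit{suffix} $\sigma(\cdot)$ of $\log b$ bits and the remaining \textit{prefix} $a(\cdot)$. The set $A$ of prefixes has size $O(L\log L/b)$. Define a graph on $A$ by joining distinct prefixes of close addresses, and a graph on the suffixes in the same way.

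Both graphs have maximum degree at most $21$. To see this, consider a block of consecutive bits and pass to a close address. A block of $s$ changes cyclically by $-1$, $0$ or $1$. A block of $w$ changes in one of these three ways or by one of at most four shifts. A prefix or suffix consists of at most one block of each kind.

Greedily choose a colouring $\chi$ of $A$ with $O(1)$ colours in which distinct prefixes at distance at most $4$ differ. Colourings are used in a similar way to group clauses by \citet{cygan2015}. Number the variables at each address by $\iota(v)\in\{1,2\}$. Define the \textit{type} of a variable $v$ and the \textit{pattern} of a clause $K$ by
\[
\tau(v)=\bigl(\sigma(v),\iota(v),\chi(a(v))\bigr),\qquad \pi(K)=\{\tau(v)\mid v\in K\}.
\]
By the choice of $\chi$,
\begin{equation}
\label{eq:unique}
\tau(v)=\tau(v')\ \text{ and }\ \operatorname{dist}(a(v),a(v'))\le4\quad\Longrightarrow\quad v=v'.
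\end{equation}
The set $T$ of types that occur has size $O(b)$. So does the set $\Pi$ of patterns that occur, since the suffix of a clause leaves $O(1)$ possibilities for the type of each of its variables.

Build a partial matrix $Y'$, with rows and columns both indexed by $A\sqcup\Pi\sqcup T$, by the following steps.
\begin{enumerate}[label=B\arabic*.]
    \item For $t,t'\in T$, set the entry $(t,t')$ to $1$ if $t=t'$ and to $0$ otherwise.
    \item For $t\in T$ and $\pi\in\Pi$ with $t\notin\pi$, set $(t,\pi)$ and $(\pi,t)$ to $0$.
    \item For each positive clause $K$, set $(a(K),\pi(K))$ to $1$. For each negative clause $K$, set $(\pi(K),a(K))$ to $1$.
    \item If a positive clause $K$ and a negative clause $K'$ share a variable, set $(a(K),a(K'))$ to $0$.
\end{enumerate}
All other entries are \textit{free}. A rectangle is \textit{admissible} if it contains no $0$.

\begin{lemma}
\label{lm:partial}
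The ones of $Y'$ can be covered by at most $|T|$ admissible rectangles if and only if $\psi$ is satisfiable.
\end{lemma}
\begin{proof}
Suppose that there is such a cover. By B1, no admissible rectangle contains two of the entries $(t,t)$. So the cover consists of one rectangle $R_t\ni(t,t)$ for each type. The entry that B3 gives to a clause $K$ lies in some $R_t$, and B2 forces $t\in\pi(K)$. Let $K$ select one of its variables of type $t$. If a positive clause $K$ and a negative clause $K'$ selected the same variable $v$, then $R_{\tau(v)}$ would contain row $a(K)$ and column $a(K')$, contrary to B4. Hence $\psi$ is satisfied by making true exactly the variables selected by positive clauses.

Conversely, fix a satisfying assignment. Let both the rows and the columns of $R_t$ include $t$ and all patterns that contain $t$. Add the row $a(K)$ for every positive clause $K$ that has a true variable of type $t$. Add the column $a(K')$ for every negative clause $K'$ that has a false variable of type $t$. These rectangles cover the ones from B1 and B3, and avoid the zeros from B1 and B2.

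Suppose that $R_t$ contains a zero $(a,a')$ from B4. Then $\operatorname{dist}(a,a')\le2$. Row $a$ was added for a true variable $v$ of type $t$ with $\operatorname{dist}(a(v),a)\le1$. Column $a'$ was added for a false variable $v'$ of type $t$ with $\operatorname{dist}(a(v'),a')\le1$. By (\ref{eq:unique}), $v=v'$, which is impossible.
\end{proof}

It remains to remove the free entries without using too many rectangles. The next proof combines a random covering argument of \citet{alon1986} with the forcing device of \citet{orlin1977}.

\begin{lemma}
\label{lm:matrix}
From $\phi$ and $b$ one can compute in polynomial time a square $0/1$ matrix $Y$ of order $O(L\log L/b)$ and an integer $r=O(b)$, such that $Y$ has Boolean rank at most $r$ if and only if $\phi$ is satisfiable.
\end{lemma}
\begin{proof}
First cover the free entries of $Y'$ by rectangles that contain only free entries. Use one rectangle for each row and each column indexed by $\Pi\sqcup T$. This leaves the block $A\times A$, which has no ones and has at most a constant number $z$ of zeros in each column.

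Choose each row of this block independently with probability $1/2$, and take all columns of the block with no zero in a chosen row. The resulting rectangle contains only free entries, and it contains any given free entry of the block with probability at least $2^{-z-1}$. These probabilities are easy to compute when some of the choices are fixed. So the method of conditional expectations finds a rectangle that covers at least this fraction of the entries still uncovered. After $O(\log L)$ rounds, none is left. In total there are $q=O(b+\log L)=O(b)$ rectangles $I_j\times J_j$.

Replace the free entries by ones. For each $j$, add a row $p_j$ and a column $p'_j$, and fill
\[
Q_j=(I_j\cup\{p_j\})\times(J_j\cup\{p'_j\})
\]
with ones. Set all remaining new entries to zero. Call the result $Y$ and put $r=|T|+q$. Its order is $|A|+O(b)=O(L\log L/b)$.

An admissible cover of $Y'$, together with $Q_1,\dots,Q_q$, covers the ones of $Y$. Conversely, an all-one rectangle of $Y$ that contains $(p_j,p'_j)$ lies inside $Q_j$. It therefore contains neither another entry $(p_i,p'_i)$ nor a one of $Y'$. So a cover of $Y$ by at most $r$ rectangles leaves at most $|T|$ for the ones of $Y'$, and their restrictions to the old indices are admissible. Lemmas \ref{lm:layout} and \ref{lm:partial} complete the proof.
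\end{proof}

The passage to graphs uses the partition completion, on which the reductions of \citet{li2019a} are also built.

\begin{lemma}
\label{lm:clique}
View a non-empty $0/1$ matrix $Y$ as a bipartite graph with sides $P$ and $Q$. To its partition completion, add a node whose neighbours are $P$ and a node whose neighbours are $Q$. The least number of cliques covering the edges of this graph is the Boolean rank of $Y$ plus two.
\end{lemma}
\begin{proof}
The two added nodes lie in different cliques of any cover, and these cliques contain no edge between $P$ and $Q$. Their closed neighbourhoods cover all other edges. The edges between $P$ and $Q$ in a clique form an all-one rectangle, and each all-one rectangle gives a clique.
\end{proof}

\begin{theorem}
\label{thm:rank}
The following hold for each of BOOLEAN RANK and EDGE CLIQUE COVER, where $r\le n$.
\begin{enumerate}
    \item If ETH fails, the problem can be solved in time $2^{o(n^2)}$. For a given $r$, a Yes instance at the least Hamming distance from the input can be found in the same time.
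    \item Fix $0<\gamma\le1$ and restrict to $r\le n^\gamma$, where exhaustive search takes time $2^{O(n^{1+\gamma})}$. If ETH holds, the problem cannot be solved in time $2^{o(n^{1+\gamma}/\log n)}$. If 3-SAT has no power saving, it cannot be solved in time $2^{O(n^{1+\gamma-\rho})}$ for any $\rho>0$.
    \item The problem can be solved in time $2^{O(n^{2-\rho})}$ for some $\rho>0$ if and only if 3-SAT has a power saving.
\end{enumerate}
\end{theorem}
\begin{proof}
Use the map (\ref{eq:product}) or (\ref{eq:cover}), and let $C$ test whether its value lies within a given Hamming distance of the instance. Then $M=O(n^2)$. Theorem \ref{thm:inversion} gives the first part and the backward implication of the third.

For the second part, let $b$ be the largest power of two not exceeding $(L\log L)^{\gamma/(1+\gamma)}$. For large $L$ it lies in the permitted range. Lemmas \ref{lm:matrix} and \ref{lm:clique} give instances of order $O((L\log L)^{1/(1+\gamma)})$ with $r=O(b)$. Pad them with zero rows and columns, or with isolated nodes, to order
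\[
n=\bigl\lceil c'(L\log L)^{1/(1+\gamma)}\bigr\rceil .
\]
For a large enough constant $c'$, this ensures $r\le n^\gamma$. Now $n^{1+\gamma}/\log n=O(L)$, so the first running time would contradict ETH. Also, for $0<\rho<1$,
\[
n^{1+\gamma-\rho}=O\bigl((L\log L)^{1-\rho/(1+\gamma)}\bigr)=O(L^{1-\rho/3}),
\]
so the second would give a power saving. The case $\gamma=1$ is the forward implication of the third part.
\end{proof}

\section{Conclusion}
A Boolean map of bounded degree becomes local once its domain is split into subexponentially many simple parts. Whether it can be inverted in time subexponential in its number of inputs and outputs therefore reduces to the same question for 3-SAT, however many terms it has. If ETH fails, this gives $2^{o(n^2)}$ algorithms for Boolean rank, for the nearest matrix of bounded Boolean rank, and for the nearest moral graph, even under budgets on fill-in, width and binary total states. In the other direction, the exponent $n^2$ for Boolean rank and for covering by at most $n$ cliques is optimal up to a factor $n^{o(1)}$ exactly when 3-SAT has no power saving.

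The reductions are unconditional, but each running time or lower bound drawn from them depends on the stated assumption about 3-SAT. A factor $\log n$ separates the two directions. The upper bound also leaves out covers by far more than $n$ cliques, for which the map (\ref{eq:cover}) has too many inputs.

\end{document}
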